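# On the number of tests needed to verify an Embedded Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Paz and Pearl showed that checking the independencies asserted by a network with hidden variables may take $2^{n/2-1}$ independence tests, where $n$ is the number of observed variables. The local Markov property shows that $2^n$ tests suffice. We improve the base of the exponent on both sides: the worst case is $\Omega(1.4459^n)$ and $O(1.6181^n)$. The lower bound holds even for randomized, adaptive procedures that may ask for the exact entropy of any set of variables. The upper bound assumes neither positivity nor faithfulness. We also determine the worst case asymptotically when each district of the network has at most $s$ vertices: it is $(1+o(1))\,n2^s/s$ as $s$ and $n/s$ grow.

## 1 Introduction

A causal diagram asserts conditional independencies, and these can be checked against data. For an ordinary Bayesian network, one check per vertex is enough [Pe88]. An Embedded Bayesian network also has bidirected edges, which stand for unobserved common causes. Geiger, Paz and Pearl [GPP94, Theorems 3 and 4] constructed such networks with $n$ vertices for which any list of statements entailing all the asserted independencies has at least $2^{n/2-1}$ members. This bound grows like $1.414^n$.

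Later work concentrated on finding sufficient lists. Richardson's ordered local Markov property [Ri03] gives a list of fewer than $2^n$ statements. Jeong, Ejaz, Tian and Bareinboim [JETB25] generate it with polynomial delay. They bound its length by $O(n2^s)$, where $s$ is the size of the largest *district*, a maximal set of vertices connected by bidirected edges. Hu and Evans [HE24] remove further redundant statements. Polynomial lists are available for distributions that obey the composition axiom [KT09, SL14]. For unrestricted distributions, however, we know of no earlier upper bound $c^n$ with $c<2$, and of no improvement on the lower bound of [GPP94].

We improve both. Our negative result (Theorem 5) raises the lower bound to $\Omega(1.4459^n)$ and extends it to much stronger procedures. It applies even if each test returns the exact conditional mutual information in place of a yes or no. The proof reduces the question to counting minimal separators. For that count we construct graphs that slightly improve the base $1.4457$ of Gaspers and Mackenzie [GM18]. [1]

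Our positive result (Theorem 6) is that $O(n^{16}\varphi^n)$ tests suffice for every network and every discrete distribution, where $\varphi=(1+\sqrt5)/2<1.6181$. The difficulty is that zero probabilities are allowed, so the intersection axiom cannot be used to merge statements.

When the bound is expressed in terms of the district size, we close the gap (Theorem 7). The worst case is asymptotically $n2^s/s$, so the factor $2^s$ in [JETB25] cannot be replaced by $c^s$ with $c<2$ for any choice of tests.

[1] The arXiv version of [GM18] states the base $1.4521$, but some of the sets counted there do not separate. In its notation, choosing $v_{1,k}$ and $v_{6,l}$ with $k\ne l$ leaves a path through $v_{3,j},v_{4,l},v_{3,k},v_{4,j}$. The journal version gives $1.4457$. Our proofs use neither figure.

## 2 Preliminaries

A *probability model* $P$ is a joint distribution of a set $U$ of $n$ variables with finite domains. It is *strictly positive* if no combination of values has probability zero. For disjoint $X,Y,Z\subseteq U$, the *statement* $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$. We regard it as true if $Y=\emptyset$. The set of statements true in $P$ is $M(P)$. We write $u$ for $\{u\}$, $A+u$ for $A\cup\{u\}$, and $A-u$ for $A\setminus\{u\}$.

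In every probability model, statements are symmetric in $X$ and $Y$, and

$$I(X,Z,Y\cup W)\iff I(X,Z,Y)\ \&\ I(X,Z\cup Y,W). \tag{1}$$

The two forward implications are called Decomposition and Weak-union. The reverse implication is called Contraction.

Let $H_P(T)$ be the entropy, in bits, of the variables in $T$. The statement $I(X,Z,Y)$ holds exactly when the nonnegative quantity

$$H_P(X\cup Z)+H_P(Y\cup Z)-H_P(X\cup Y\cup Z)-H_P(Z) \tag{2}$$

vanishes. An *entropy query* names a set $T$ and receives $H_P(T)$. Four such queries give the conditional mutual information (2), and hence decide the statement.

The *product* of several models over $U$ is obtained by sampling them independently and assigning to each variable the tuple of its values. Entropies add under products. Consequently, a statement holds in a product if and only if it holds in every factor.

In an undirected graph, a set $W$ is an *$(a,b)$-separator* if $a$ and $b$ lie in different components $C_a,C_b$ after $W$ is deleted. It is *minimal* if no proper subset is an $(a,b)$-separator. Equivalently, every vertex of $W$ has a neighbor in $C_a$ and a neighbor in $C_b$.

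**Theorem 1 ([FV12, GM18])** *In a graph with $k$ vertices, $O(k\varphi^k)$ sets are minimal $(a,b)$-separators for some pair $a,b$.*

## 3 Bases of Embedded Bayesian Nets

An *E-dag* $G$ on $U$ is a graph with directed and bidirected edges, with no directed cycle and at most one edge between any two vertices. Replacing each bidirected edge by a hidden common parent turns $G$ into a dag. The set $M(G)$ consists of the statements over $U$ given by d-separation in that dag. We call $G$ an *I-map* of $P$ if $M(G)\subseteq M(P)$.

A *membership test* asks whether a statement is in $M(P)$. A *basis* of $G$ is a set $B\subseteq M(G)$ such that $B\subseteq M(P)$ implies $M(G)\subseteq M(P)$ for every $P$. Let $\beta(G)$ be the least size of a basis, and let $\tau(n)$ be the maximum of $\beta(G)$ over E-dags with $n$ vertices. The following is Lemma 4 of [GPP94], in a form that allows adaptive tests and tests outside $M(G)$.

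**Lemma 1** *The optimal worst-case number of tests for a deterministic procedure that accesses $P$ only through membership tests, and decides whether $G$ is an I-map of $P$, is $\beta(G)$.*

**Proof.** Testing a basis suffices. Conversely, every dag has a discrete distribution whose independencies are exactly its d-separations [Me95]. Marginalizing the hidden variables gives a model $P_0$ with $M(P_0)=M(G)$. Run the procedure on $P_0$, and let $B$ be the set of statements that receive a positive answer. If $B$ is not a basis, some model satisfies $B$ but not $M(G)$. Its product with $P_0$ gives the same answers as $P_0$, so the procedure errs on one of the two. □

We write $pa(S)$, $an(S)$ and $de(S)$ for the parents, ancestors and descendants of the vertices in $S$. The last two sets include $S$. A set $A$ is *ancestral* if $an(A)=A$. The *districts of $A$* are the components formed by the bidirected edges inside $A$. A vertex *touches* a set if a bidirected edge joins it to a member of the set.

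Fix an order of $U$ in which parents precede their children. For a nonempty ancestral set $A$ with last vertex $v$, let $D(A)$ be the district of $A$ containing $v$, and put

$$cl(A)=D(A)\cup pa(D(A)),\qquad \lambda(A)=I\big(v,\ cl(A)-v,\ A\setminus cl(A)\big).$$

The *augmented graph* of $A$ is the undirected graph on $A$ in which two vertices are adjacent when both lie in $E\cup pa(E)$ for some district $E$ of $A$.

**Theorem 2 ([Ri03])** *(a) $I(X,Z,Y)\in M(G)$ if and only if $Z$ separates $X$ from $Y$ in the augmented graph of $an(X\cup Y\cup Z)$. (b) The statements $\lambda(A)$, over all nonempty ancestral sets $A$, form a basis of $G$.*

Call $D$ a *$v$-district* if $D=D(A)$ for some ancestral set $A$ with last vertex $v$. No vertex of $A\setminus D$ touches $D$, so the union of two such sets $A$ is again such a set. Let $A_D$ be the largest one, and put $\lambda_D=\lambda(A_D)$. This statement implies $\lambda(A)$, by Decomposition, whenever $D(A)=D$. We thus have the reduced list of [Ri03, JETB25].

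**Lemma 2** *The statements $\lambda_D$, over all vertices $v$ and all $v$-districts $D$, form a basis of $G$.*

## 4 Nets That Are Hard to Verify

In this section all edges are bidirected, and we treat $G$ as an undirected graph when speaking of paths and separators. We first show that each minimal separator requires a test of its own, and then construct graphs with many of them. The first step uses parity distributions, a familiar source of counterexamples to entailment [GPP91].

**Theorem 3** *Suppose that all edges of $G$ are bidirected, that $a$ and $b$ lie in one component, and that $G$ has $N$ minimal $(a,b)$-separators.*

*(a) Every basis of $G$ has at least $N$ statements, even if it is only required to work for strictly positive models with binary variables.*

*(b) Suppose that a randomized adaptive procedure makes at most $q$ entropy queries, and decides whether $G$ is an I-map of $P$ with error probability at most $1/3$ for every strictly positive $P$. Then $q\ge N/3$.*

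**Proof.** By Theorem 2(a), $I(X,Z,Y)\in M(G)$ exactly when no path inside $X\cup Y\cup Z$ joins $X$ to $Y$.

For nonempty $S\subseteq U$, define a strictly positive model on $\{-1,1\}^U$ by

$$Q_S(x)=2^{-n}\Big(1+\tfrac12\prod_{u\in S}x_u\Big).$$

Its marginal on $T$ is uniform unless $S\subseteq T$. Hence

$$H_{Q_S}(T)=|T|-c\,[S\subseteq T], \tag{3}$$

where $c>0$ is an absolute constant and the bracket is an indicator. By (2), $Q_S$ violates $I(X,Z,Y)$ exactly when $S\subseteq X\cup Y\cup Z$ and $S$ meets both $X$ and $Y$. In particular, $G$ is an I-map of $Q_S$ whenever $S$ is connected.

For a minimal $(a,b)$-separator $W$ with components $C_a,C_b$, put $S_W=C_a\cup C_b$. The set $S_W\cup J$ is connected for every nonempty $J\subseteq W$. Say that $T$ *exposes* $W$ if $S_W\subseteq T\subseteq U\setminus W$. In that case $C_a$ is the component of $a$ inside $T$, and $W$ is the set of vertices outside $C_a$ with a neighbor in $C_a$. So each $T$ exposes at most one separator.

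(a) The model $Q_{S_W}$ violates $I(C_a,\emptyset,C_b)\in M(G)$. It must therefore violate some statement $I(X,Z,Y)$ of the basis. Then $T=X\cup Y\cup Z$ contains $S_W$, and $S_W$ meets both $X$ and $Y$. If $T$ contained a vertex $w\in W$, the connected set $S_W+w$ would join $X$ to $Y$. Thus $T$ exposes $W$, and different separators require different statements.

(b) Let $P_0$ be the product of the models $Q_S$ over all nonempty connected sets $S$. Then $G$ is an I-map of $P_0$. Form $P_W$ by changing the list of factors as follows. For each $J\subseteq W$, add a copy of $Q_{S_W\cup J}$ if $|J|$ is even, and delete the factor $Q_{S_W\cup J}$ if $|J|$ is odd. The deleted factors are present, because their sets are connected. Since $W\neq\emptyset$, the number of factors is unchanged.

The model $P_W$ is strictly positive. It has the factor $Q_{S_W}$, so $G$ is not an I-map of it. By (3),

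$$H_{P_0}(T)-H_{P_W}(T)=c\sum_{J\subseteq W}(-1)^{|J|}[S_W\cup J\subseteq T]=c\,[T\text{ exposes }W].$$

For each outcome of the procedure's coins, its run on $P_0$ therefore coincides with its run on all but at most $q$ of the $N$ models $P_W$. Averaging shows that some $P_W$ is accepted with probability at least $2/3-q/N$. This probability is at most $1/3$. □

Joining $a$ to $b$ by disjoint paths with three inner vertices each gives $3^{(n-2)/3}$ minimal separators [FKTV08], and this already improves the bound of [GPP94]. Gaspers and Mackenzie [GM18] gain more by leaving one path uncut in exchange for the freedom to choose that path. We follow their scheme. Our addition is the family of sets below, which also lets many pairs of paths be left uncut. It is based on a 4-uniform hypergraph in which any five points span zero or two edges, of the kind studied in [GS17].

**Lemma 3** *A ten-element set $\Omega$ has a family $\mathcal H$ of 70 four-element subsets and 42 five-element subsets such that no member contains another, and each of the other 210 five-element subsets contains exactly two members.*

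**Proof.** Let $\Omega$ be the edge set of the complete graph on $\{1,\dots,5\}$. The four-element members are the 60 spanning trees with degrees $3,2,1,1,1$ and the 10 unions of a triangle with a vertex-disjoint edge.

The five-element members are the 12 five-cycles and the 30 copies of $K_4$ with one edge removed. These contain no four-element member: deleting an edge from the former leaves a path, and the latter miss a vertex.

The remaining five-edge graphs are of four types.

| Representative | Copies | Edges whose deletion leaves a member |
|---|---|---|
| 12, 23, 34, 14, 15 | 60 | 23, 34 |
| 12, 23, 13, 14, 25 | 60 | 13, 23 |
| 12, 23, 13, 14, 15 | 30 | 12, 13 |
| 12, 23, 13, 14, 45 | 60 | 23, 14 |

This accounts for all $\binom{10}{5}=252$ subsets. □

**Theorem 4** *There is a connected graph with 356 vertices besides $a$ and $b$ that has at least $33721\cdot3^{110}>1.4459^{356}$ minimal $(a,b)$-separators.*

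**Proof.** List $\mathcal H$ twice, as $h_1,\dots,h_{112}$ and $h'_1,\dots,h'_{112}$, so that $h_i$ and $h'_i$ never both have five elements. For each $e\in\Omega$, take a neighbor $a_e$ of $a$ and a neighbor $b_e$ of $b$. For each $i$, take a path $x_i-y_i-z_i$. Join $x_i$ to $a_e$ for $e\in h_i$, and join $z_i$ to $b_e$ for $e\in h'_i$. This uses $20+336=356$ vertices.

Call $Z\subseteq\Omega$ *good* if it is empty, belongs to $\mathcal H$, or has five elements. By Lemma 3, a good set is the union of the members of $\mathcal H$ that it contains. Choose good sets $Z,Z'$ such that

$$F=\{i:h_i\subseteq Z\}\quad\text{and}\quad F'=\{i:h'_i\subseteq Z'\}$$

are disjoint. Let $W$ consist of the $a_e$ with $e\in Z$, the $b_e$ with $e\in Z'$, and one freely chosen vertex from each path $i\notin F\cup F'$.

We claim that $W$ is a minimal separator. Let $C_a$ consist of $a$, the surviving $a_e$, the paths in $F'$, and the part of each cut path that precedes its deleted vertex. Let $C_b$ consist of $b$, the surviving $b_e$, the paths in $F$, and the parts that follow the deleted vertices.

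No edge joins $C_a$ to $C_b$, since a path in $F$ has lost all its neighbors $a_e$, and a path in $F'$ has lost all its neighbors $b_e$. The set $C_a$ is connected, since $x_i$ has a surviving neighbor $a_e$ whenever $i\notin F$. The same argument applies to $C_b$. The deleted vertex of a cut path has a neighbor in each set. A deleted $a_e$ is adjacent to $a$, and to $x_i\in C_b$ for some $i\in F$, because $Z$ is good. The deleted $b_e$ are treated symmetrically. This proves the claim.

Different choices give different sets $W$. To count them, give a good set containing $j$ members of $\mathcal H$ the weight $3^{-j}$. An admissible pair $Z,Z'$ yields $3^{112}$ times the product of its two weights. The total weight of the good sets is

$$1+\frac{112}{3}+\frac{210}{9}=\frac{185}{3}.$$

Let $w(h)$ be the total weight of the good sets containing $h\in\mathcal H$. It is $1/3+6/9=1$ if $|h|=4$, and $1/3$ if $|h|=5$. The pairs with $F\cap F'\ne\emptyset$ therefore have total weight at most

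$$\sum_i w(h_i)w(h'_i)=\frac{84}{3}+28=56.$$

So there are at least $3^{112}\big((185/3)^2-56\big)=33721\cdot 3^{110}$ minimal separators. The natural logarithm of this number exceeds $131.273$, whereas $356\ln1.4459<131.269$. □

Together, the last two theorems give the lower bound.

**Theorem 5** *$\tau(n)=\Omega(1.4459^n)$. Moreover, for every $n$ there is an E-dag $G$ with $n$ vertices for which every randomized adaptive procedure with error probability at most $1/3$ needs $\Omega(1.4459^n)$ entropy queries to decide whether $G$ is an I-map of a strictly positive model.*

**Proof.** Take $\lfloor (n-2)/356\rfloor$ copies of the graph of Theorem 4 that share only $a$ and $b$. Pad with isolated vertices, and make all edges bidirected. A union of minimal $(a,b)$-separators, one from each copy, is a minimal $(a,b)$-separator of the whole graph. Apply Theorem 3. □

## 5 Verifying Arbitrary Embedded Bayesian Nets

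We next select a basis of size $O(n^{16}\varphi^n)$ from the list in Lemma 2. We single out three kinds of districts, show that the statements of all other districts are redundant, and then count each kind.

Fix a vertex $v$. Let $V$ consist of $v$ and its predecessors in the order, and let $k=|V|$. Until Theorem 6 we work in the subgraph induced by $V$, in which $v$ has no children.

Let $D$ be a $v$-district. Its *side districts* are the districts of $A_D$ other than $D$. Its *frontier* is

$$N_D=\{u\in V\setminus A_D:\ pa(u)\subseteq A_D\}.$$

Every frontier vertex touches $D$, by the maximality of $A_D$. Also, $V\setminus A_D=de(N_D)$. Hence

$$N_D\subseteq W\subseteq V\setminus A_D\quad\Longrightarrow\quad A_D=V\setminus de(W), \tag{4}$$

so any such set $W$ determines $D$.

We say that $D$ is of the *first kind* if some side district is touched by every frontier vertex. It is of the *second kind* if every frontier vertex touches at least 16 side districts.

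Suppose that $D$ is of neither kind. Choose a frontier vertex that touches at most 15 side districts. For each of those districts, choose a frontier vertex that does not touch it. The chosen vertices form a set $J\subseteq N_D$ such that $1\le|J|\le16$ and no side district is touched by all of $J$. Fix such a set, and put

$$F_D=an(D)\cup an(pa(J)).$$

Then $D\subseteq F_D\subseteq A_D$, so $D(F_D)=D$.

For an ancestral set $F$ containing $v$, call $u\in V\setminus F$ *idle for $F$* if $pa(u)\subseteq F$ and $cl(F+u)=cl(F)+u$. Thus $u$ joins the district of $v$ without bringing any other vertex into $cl$. We say that $D$ is of the *third kind* if it is not of the first two and no vertex is idle for $F_D$.

**Lemma 4** *Let $D$ be of none of the three kinds. Suppose that $P$ satisfies all statements of $M(G)$ over $V-v$, and satisfies $\lambda_{D'}$ for every $v$-district $D'\supsetneq D$. Then $P$ satisfies $\lambda_D$.*

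**Proof.** Call a set $K$ with $v\in K\subseteq A_D$ *sufficient* if $I(v,K-v,A_D\setminus K)$ holds in $P$. The set $A_D$ is sufficient. By Weak-union, so is any subset of $A_D$ that contains a sufficient set. We must show that $cl(A_D)$ is sufficient. We begin with the following claim.

(∗) If $B\supseteq D$ is ancestral and sufficient, $u\in N_D$, and $pa(u)\subseteq B$, then $K=cl(B+u)-u$ is sufficient.

Put $R=B\setminus K$. The set $B+u$ is ancestral, and $D(B+u)\supseteq D+u$. By hypothesis, $P$ therefore satisfies

$$\lambda(B+u)=I(v,\ K+u-v,\ R).$$

The set $B+u-v$ is also ancestral, and $u$ has no children in it. The district of $u$ in this set lies inside $D(B+u)$. So all neighbors of $u$ in its augmented graph lie in $K-v$. By Theorem 2(a), $I(u,K-v,R)\in M(G)$. This statement does not involve $v$, so it holds in $P$.

Contraction now gives $I(\{u,v\},K-v,R)$, and Decomposition gives $I(v,K-v,R)$. Contracting this with $I(v,B-v,A_D\setminus B)$ proves (∗).

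Next, let $B$ be a minimal sufficient ancestral set containing $F_D$. Suppose that $B\ne F_D$, and let $h$ be the last vertex of $B\setminus F_D$. Then $h$ has no children in $B$, and it lies in a side district $E$.

Choose $u\in J$ that does not touch $E$. Then $E$ is still a district of $A_D+u$, so $h\notin D(B+u)$. Since $pa(u)\subseteq F_D$, the vertex $h$ has no children in $B+u$ either. Hence $cl(B+u)-u\subseteq B-h$. By (∗), the ancestral set $B-h$ is sufficient, contradicting the choice of $B$. Thus $F_D$ is sufficient.

Finally, some vertex $u$ is idle for $F_D$. It lies in $cl(F_D+u)$ and has no children in $F_D+u$. It therefore belongs to $D(F_D+u)$ and touches $D$. Consequently $u\notin A_D$, and $u\in N_D$. By (∗), the set $cl(F_D+u)-u=cl(F_D)=cl(A_D)$ is sufficient. □

**Lemma 5** *There are $O(k\varphi^k)$ $v$-districts of the first kind, and at most $1.6^k$ of the second kind.*

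**Proof.** Let $D$ be of the first kind, and choose a vertex $r$ in a side district touched by all of $N_D$. In the graph of bidirected edges on $V$, the set $V\setminus A_D$ separates $v$ from $r$. So it contains a minimal $(v,r)$-separator $W$. For every $u\in N_D$ there is a path from $v$ to $r$ whose only vertex outside $A_D$ is $u$. Hence $N_D\subseteq W$. By (4), $W$ determines $D$, and Theorem 1 gives the first bound.

Let $D$ be of the second kind. Select each side district independently with probability $1/8$. Let $Y$ be the union of the selected districts, and let $N'$ be the set of frontier vertices that do not touch $Y$. Since $(7/8)^{16}<1/8$, every vertex belongs to $Y\cup N'$ with probability at most $1/8$. Some selection therefore has $|Y|+|N'|\le k/8$.

Let $W$ consist of $N'$ and all vertices outside $Y$ that touch $Y$. Since $Y$ is a union of districts of $A_D$, this set satisfies the premise of (4). So the disjoint pair $(Y,N')$ determines $D$. The number of such pairs is at most

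$$\sum_{i\le k/8}\binom ki2^i\ \le\ 14^{k/8}\sum_{i=0}^k\binom ki7^{-i}=\Big(\tfrac87\cdot14^{1/8}\Big)^k<1.6^k.\qquad\square$$

The third kind is counted by weighted branching, in the manner of the proof of Theorem 1 in [GM18]. Here the branching follows directed edges.

**Lemma 6** *Let $Q\subseteq V$ be ancestral. At most $\varphi^k$ ancestral sets $F$ with $Q+v\subseteq F\subseteq V$ satisfy both of the following conditions.*

*(a) Every vertex of $F\setminus Q$ with no children in $F$ belongs to $D(F)$.*

*(b) No vertex is idle for $F$.*

**Proof.** Let $L$ be ancestral with $Q+v\subseteq L\subseteq V$, let $S\subseteq V\setminus L$, and let $C\subseteq L$. Let $f(L,S,C)$ be the number of sets $F$ as in the lemma with $L\subseteq F\subseteq L\cup S$ and $C\subseteq cl(F)$. Put $\psi=2/\varphi$, so that $1<\psi<\varphi$. We prove by induction on $|S|$ that

$$f(L,S,C)\le\varphi^{|S|}\psi^{|L\setminus C|}. \tag{5}$$

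The lemma follows on taking $L=Q\cup an(v)$, $S=V\setminus L$ and $C=\emptyset$.

Suppose first that no directed edge joins two vertices of $S$. This includes the case $S=\emptyset$. For every counted $F$, the vertices of $F\cap S$ then have no children in $F$, so they lie in $D(F)$ by (a). We show that $cl(F)\cap L$ determines $F$.

Assume that two counted sets satisfy $cl(F_1)\cap L=cl(F_2)\cap L$ and $F_1\not\subseteq F_2$. Since $F_1\setminus F_2\subseteq F_1\cap S\subseteq D(F_1)$, some bidirected path in $D(F_1)$ starts at $v$ and leaves $F_2$. Let $u$ be its first vertex outside $F_2$. Then $u\in S$, $pa(u)\subseteq L$, and $u$ touches $D(F_2)$.

The district $D(F_2+u)$ consists of $D(F_2)$, the vertex $u$, and the other districts $E$ of $F_2$ that $u$ touches. Each such $E$ lies in $L$, because $F_2\cap S\subseteq D(F_2)$. It is thus a connected subset of $F_1$ touched by $u$, so $E\subseteq D(F_1)$. It follows that $pa(u)$ and all the sets $E\cup pa(E)$ lie in $cl(F_1)\cap L$, and hence in $cl(F_2)$. So $u$ is idle for $F_2$, contrary to (b).

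Thus $F$ is determined by $cl(F)\cap(L\setminus C)$. It is also determined by $F\cap S$. With $m=\min(|S|,|L\setminus C|)$, we obtain $f\le2^m=\varphi^m\psi^m$, which implies (5).

Otherwise, let $x$ be the last vertex of $S$ that has a parent $p\in S$. Then $x$ has no children in $L\cup S$. The counted sets that omit $x$ number

$$f(L,S-x,C)\le\varphi^{|S|-1}\psi^{|L\setminus C|}.$$

If a counted set $F$ contains $x$, it contains $S'=an(x)\setminus L$, which is then a subset of $S$ containing $x$ and $p$. By (a), $x\in D(F)$, so $x,p\in cl(F)$. These sets number at most

$$f(L\cup S',\,S\setminus S',\,C+x+p)\le\varphi^{|S|-|S'|}\psi^{|L\setminus C|+|S'|-2}\le\varphi^{|S|-2}\psi^{|L\setminus C|}.$$

Since $\varphi^{-1}+\varphi^{-2}=1$, the two bounds add up to (5). □

We can now assemble the basis.

**Theorem 6** *Every E-dag with $n$ vertices has a basis of $O(n^{16}\varphi^n)$ statements. In particular, $\tau(n)=O(1.6181^n)$.*

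**Proof.** For every $v$, keep $\lambda_D$ for the $v$-districts of the three kinds. Suppose that $P$ satisfies the statements kept. We show by induction along the order that it satisfies every $\lambda_D$.

On reaching $v$, apply Lemma 2 to the subgraph on $V-v$. Since $V-v$ is ancestral, Theorem 2(a) shows that this subgraph has the same statements over $V-v$ as $G$ does. So $P$ satisfies all of them. Now take the $v$-districts in decreasing order of size. Each $\lambda_D$ either was kept or follows from Lemma 4. By Lemma 2, the statements kept form a basis.

Lemma 5 counts the first two kinds. If $D$ is of the third kind, then $F_D$ satisfies the conditions of Lemma 6 with $Q=an(pa(J))$. Indeed, a vertex of $F_D\setminus Q$ lies in $an(D)$, so it lies in $D$ if it has no children in $F_D$. There are at most $k^{16}$ choices of $J$, and $F_D$ determines $D$. Hence at most $k^{16}\varphi^k$ $v$-districts are of the third kind. Summing over $k=1,\dots,n$ gives $O(n^{16}\varphi^n)$. □

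## 6 Verifying Nets with Small Districts

Let $\tau(n,s)$ be the maximum of $\beta(G)$ over E-dags with $n$ vertices whose districts have at most $s$ vertices. In this section we show that, by this measure, the list in Lemma 2 is asymptotically optimal.

**Theorem 7** *For all $n\ge s\ge1$,*

$$\Big(\Big\lfloor\frac n{s+1}\Big\rfloor-1\Big)(2^s-1)\ \le\ \tau(n,s)\ \le\ \frac ns\,(2^s-1).$$

*Hence $\tau(n,s)=\Theta(n2^s/s)$ for $n\ge2s+2$, and $\tau(n,s)=(1+o(1))\,n2^s/s$ as $s$ and $n/s$ tend to infinity.*

**Proof.** Each $v$-district is a nonempty subset of a district of $U$, and it determines $v$ as its last vertex. Lemma 2 therefore gives $\beta(G)\le\sum_E(2^{|E|}-1)$, where $E$ ranges over the districts of $U$. Since $(2^x-1)/x$ is increasing, the upper bound follows.

For the lower bound, put $t=\lfloor n/(s+1)\rfloor-1$. We may assume that $t\ge1$. For $j=0,\dots,t$, let *block $j$* consist of a vertex $z_j$ and a bidirected clique $M_j=\{m_{j,1},\dots,m_{j,s}\}$. Add the following directed edges:

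- $z_j\to m_{j,i}$ for all $j$ and $i$;
- $m_{j-1,i}\to m_{j,i}$ for $j\ge1$ and all $i$;
- an edge into $z_j$ from every vertex of every earlier block.

Pad with isolated vertices to obtain an E-dag $G$ with $n$ vertices. Its districts have at most $s$ vertices.

Fix $j\ge1$ and a nonempty set $D\subseteq M_j$. Put

$$C=\{z_{j-1}\}\cup\{m_{j-1,i}: m_{j,i}\notin D\}.$$

Define a model $P_D$ as follows. The variables of $D$ are independent fair bits, every variable of $C$ equals their sum modulo 2, and all other variables are constant. The statement $I(D,pa(D),z_{j-1})$ belongs to $M(G)$ by Theorem 2(a). It fails in $P_D$, because $pa(D)$ is constant there. So every basis contains a statement $I(X,Z,Y)$ that fails in $P_D$. We show that $T=X\cup Y\cup Z$ determines $D$.

The vertices of $C$ are pairwise adjacent in $G$, as are those of $D$. Thus neither set meets both $X$ and $Y$. Each of $X$ and $Y$ must contain a nonconstant variable. By symmetry, we may therefore assume that $X$ meets $D$ but not $C$, and that $Y$ meets $C$ but not $D$. Choose $x\in X\cap D$ and $y\in Y\cap C$.

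We have $D\subseteq T$, since otherwise $X$ is independent of $Y\cup Z$. We have $Z\cap C=\emptyset$, since otherwise $Y$ is a function of $Z$.

Now consider the augmented graph of $an(T)$. If $T$ meets a block $j'>j$, then $x$ and $y$ are adjacent in it, being parents of $z_{j'}$. If $T$ contains some $m_{j,i}\notin D$, then $x$ is adjacent to $m_{j-1,i}$. That vertex belongs to $C$, so it lies outside $Z$ and is equal or adjacent to $y$. Both cases contradict Theorem 2(a).

So $j$ is the last block that $T$ meets, and $D=T\cap M_j$. The $t(2^s-1)$ choices of $D$ therefore require distinct statements. □

## 7 Discussion

The cost of verifying a network with hidden variables does not come from restricting tests to yes or no answers. By Theorem 5, it remains exponential when exact entropies are supplied, and so also for any score evaluated by querying marginal entropies. The models used for this conclusion have large domains, although binary variables suffice for the bound on bases. By Theorem 6, on the other hand, an exponentially small fraction of the $2^n$ possible local statements is always enough.

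In terms of the district size, Theorem 7 settles the worst case asymptotically. In terms of $n$ alone, the base of the exponent remains open between $1.4459$ and $\varphi$. By Theorem 3, any smaller base in the upper bound would also lower the bound on the number of minimal separators in a graph. We do not know whether the two quantities have the same exponential growth rate. Finally, all our results concern I-mapness, which is necessary but not sufficient for the hidden variables to generate the observed distribution.
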